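# Worst-Case Averages of CVaR Approximate Continuous Scenario-Based Coherent Risk Measures within a Factor of Optimal Order

Claude

*Autonomous unpublished manuscript*

Under one known atomless distribution, every law-invariant coherent risk measure is a worst-case average of CVaRs. We determine how much of this theorem of Kusuoka survives when the distribution is uncertain and is described by $l$ atomless scenarios, which may overlap in any way. Consider a coherent risk measure that depends only on the $l$ loss distributions and is continuous, in the sense that indicators of rare events have small risk. We prove that, on bounded nonnegative losses, it is within a factor $(\sqrt{l+1}+\sqrt2)^2$ of a worst-case average of CVaRs with weights of total mass at most one. Each CVaR is taken under a mixture of the scenarios in which negative coefficients are allowed. No factor below $\lceil l/2\rceil$ is possible, even for $l$ normal distributions. If the risk measure also respects unanimous CVaR comparisons of the scenarios, the upper bound holds with CVaRs under the original scenarios alone. Both bounds carry over to portfolio selection with bounded nonnegative losses.

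*Subject Classifications:* Finance, portfolio: conditional VaR, coherent risk measures; Programming, stochastic: robust optimization, mixture distribution uncertainty.

## 1 Introduction

Conditional Value-at-Risk (CVaR) owes its place in risk management to two theorems. Rockafellar and Uryasev (2000, 2002) showed that it can be minimized by convex programming. Kusuoka (2001) showed that it generates every other reasonable criterion: on an atomless space, a law-invariant coherent risk measure in the sense of Artzner et al. (1999) is a supremum of weighted averages of CVaRs. Jouini, Schachermayer and Touzi (2006) later removed Kusuoka's semicontinuity assumption. Both theorems presuppose a known distribution.

Zhu and Fukushima (2009) extended the first theorem to uncertain distributions. In their mixture model, the investor holds $l$ distribution scenarios $P^1,\dots,P^l$, obtained for instance from different periods or different experts, and minimizes the largest CVaR over all mixtures of them. They left open how the uncertainty should be described. Behind that question lies the counterpart of the second theorem. When several scenarios are present, is CVaR still the building block of coherent risk, and under which distributions must it be evaluated?

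The closest earlier result is due to Wang and Ziegel (2021). They call a risk measure *scenario-based* if it depends only on the distributions of the loss under $P^1,\dots,P^l$, and they ask whether Kusuoka's representation extends to this class. They prove that it does when the scenarios are mutually singular. This assumption excludes scenarios that share their outcomes, such as any two nondegenerate normal models. Shen et al. (2019) described which distributions one random variable can have under overlapping scenarios. Righi (2018) studied combinations of given risk measures, Fadina, Liu and Wang (2024) axiomatized worst-case criteria with the scenario set as a variable, and Shen, Van Oosten and Wang (2024) obtained representations under law invariance on a sub-$\sigma$-algebra. To our knowledge, no representation by CVaRs, exact or approximate, has been available for general overlapping scenarios.

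In this paper we give such a representation and show that its accuracy has the optimal order. Call a probability measure an *extended mixture* if it is a linear combination of the scenarios, possibly with negative coefficients. Let the scenarios be atomless, and let $\rho$ be coherent, scenario-based and continuous (Definition 1). We show that there is a set $\mathcal M$ of nonnegative measures, each of mass at most one, such that

$$R(X)\le\rho(X)\le\big(\sqrt{l+1}+\sqrt2\big)^2R(X),\qquad R(X)=\sup_{\mu\in\mathcal M}\int \mathrm{CVaR}^Q_\beta(X)\,\mu(dQ,d\beta),$$

for all bounded $X\ge0$, where $Q$ ranges over the extended mixtures (Theorem 2). The factor is $l+O(\sqrt l)$. It does not depend on the risk measure, on the likelihood ratios or on the confidence levels. Conversely, for $l$ normal scenarios, no factor below $\lceil l/2\rceil$ works for all such $\rho$ (Theorem 3). Thus Kusuoka's theorem fails for overlapping scenarios by a factor that grows linearly with their number, and by no more than that. Examples show that neither the negative coefficients nor the continuity assumption can simply be dropped.

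With one scenario, Kusuoka's theorem rests on rearranging several losses so that they become comonotone. With overlapping scenarios, no rearrangement need serve all scenarios at once. We replace this step by a subadditivity inequality in which each summand is coupled with its own copy of the total (Lemma 2). The required couplings are built from the top of the loss distribution downward, using a reweighting of vectors in $\mathcal R^l$. That reweighting is a variant of a known device, due in different forms to Lewis (1978), Forster (2002) and Cohen et al. (2015). The form of the upper bound is analogous to the theorem of Brudnyi and Krugljak (1991) that $K$-monotone norms are equivalent to norms of the $K$-method, although we do not use that theorem. The lower bound uses the classical submodularity of the log-determinant.

The paper is organized as follows. Section 2 proves a dominance theorem, the upper bound and the lower bound. Section 3 gives the consequences for robust portfolio management, together with examples. Section 4 lists the questions that remain.

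## 2 Representation by Worst-Case Averages of CVaR

Let $P^1,\dots,P^l$ be atomless probability measures on $(\Omega,\mathcal F)$. Put $P=\frac1l\sum_iP^i$, let $E$ denote expectation under $P$, and let

$$\boldsymbol D\triangleq(dP^1/dP,\dots,dP^l/dP)^T .$$

The vector $\boldsymbol D$ is bounded, and $E[\boldsymbol D]=\boldsymbol e$, the vector of ones. Losses are elements of $L^\infty(P)$, with norm $\|\cdot\|$. We write $X\sim Y$ if $X$ and $Y$ have the same distribution under each $P^i$.

**Definition 1** *A map $\rho:L^\infty(P)\to\mathcal R$ is* admissible *if it is*

*(i) coherent: increasing, subadditive, positively homogeneous, and $\rho(X+c)=\rho(X)+c$ for constants $c$;*

*(ii) scenario-based: $\rho(X)=\rho(Y)$ whenever $X\sim Y$;*

*(iii) continuous: $m_\rho(\eta)\triangleq\sup\{\rho(1_A):P(A)\le\eta\}\to0$ as $\eta\downarrow0$.*

Coherence gives $|\rho(X)-\rho(Y)|\le\rho(|X-Y|)\le\|X-Y\|$. Condition (iii) is the usual Lebesgue property. It holds, for example, for the worst-case CVaR over all mixtures of the scenarios.

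The set of extended mixtures is

$$\mathscr P_E\triangleq\Big\{\sum_{i=1}^l\lambda_iP^i:\ \boldsymbol e^T\boldsymbol\lambda=1,\ \ \boldsymbol\lambda^T\boldsymbol D\ge0\ \text{a.s.}\Big\}.$$

Replacing the scenarios by a maximal linearly independent subfamily changes neither $\mathscr P_E$ nor the admissible risk measures. We therefore assume that they are linearly independent. In particular, $l$ may be read as the dimension of their span. Then $\Gamma\triangleq E[\boldsymbol D\boldsymbol D^T]$ is invertible. We identify $\mathscr P_E$ with its set of coefficient vectors, which is compact because $E|\boldsymbol\lambda^T\boldsymbol D|$ is a norm in $\boldsymbol\lambda$ and equals one on that set.

For $Q\in\mathscr P_E$ and $\beta\in[0,1)$, let

$$\mathrm{CVaR}^Q_\beta(X)\triangleq\min_{\alpha\in\mathcal R}\Big\{\alpha+\frac1{1-\beta}E_Q[X-\alpha]^+\Big\}.\tag{1}$$

This is continuous in $(Q,\beta)$, and it equals the average of the $Q$-quantiles of $X$ over $(\beta,1)$. Hence

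$$\mathrm{CVaR}^Q_\beta(1_A)=\min\{1,\ Q(A)/(1-\beta)\}.\tag{2}$$

Also, if $X\ge0$ and $a$ is the least nonnegative number with $Q(X>a)\le1-\beta$, then

$$a\le\mathrm{CVaR}^Q_\beta(X),\qquad \frac1{1-\beta}E_Q[X1_{\{X>a\}}]\le\mathrm{CVaR}^Q_\beta(X).\tag{3}$$

For $\mathscr Q\subseteq\mathscr P_E$, write $X\preceq_{\mathscr Q}Y$ if $\mathrm{CVaR}^Q_\beta(X)\le\mathrm{CVaR}^Q_\beta(Y)$ for all $Q\in\mathscr Q$ and all $\beta$. Equivalently, $E_Q[X-\alpha]^+\le E_Q[Y-\alpha]^+$ for all $Q\in\mathscr Q$ and all $\alpha$ (Shaked and Shanthikumar 2007, Section 4.A). We call $\rho$ *$\mathscr Q$-consistent* if $X\preceq_{\mathscr Q}Y$ implies $\rho(X)\le\rho(Y)$.

**Definition 2** *Let $\mathscr Q\subseteq\mathscr P_E$ be nonempty and compact. A* worst-case average of CVaR over $\mathscr Q$ *is a functional*

$$R(X)=\sup_{\mu\in\mathcal M}\int\mathrm{CVaR}^Q_\beta(X)\,\mu(dQ,d\beta),\tag{4}$$

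*where $\mathcal M$ is a nonempty set of nonnegative Borel measures on $\mathscr Q\times[0,1)$, each of mass at most one.*

We need the following theorem of Dvoretzky, Wald and Wolfowitz (1951). If $g_1,\dots,g_k$ are nonnegative measurable functions with sum one, there is a measurable partition $A_1,\dots,A_k$ of $\Omega$ with $P^i(A_j)=\int g_j\,dP^i$ for all $i,j$. In particular,

$$\text{for each }\eta\in[0,1]\text{ there is a set }A\text{ with }Q(A)=\eta\text{ for all }Q\in\mathscr P_E.\tag{5}$$

Let $\Omega'=\Omega\times[0,1]^{\mathbb N}$, and extend each measure by making the new coordinates independent, uniform and independent of $\omega\in\Omega$. Applying the quoted theorem to conditional probabilities given $\omega$, we see that every finitely valued random vector on $\Omega'$ has a *copy* on $\Omega$, that is, a vector with the same distribution under each $P^i$.

**Lemma 1** *Every admissible risk measure extends to an admissible risk measure on $\Omega'$.*

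**Proof.** For a simple variable $X$, define $\rho(X)$ as the risk of any copy on $\Omega$. Taking copies of pairs $(X,Y)$ shows that this functional is coherent on simple variables. It is therefore 1-Lipschitz and extends by uniform approximation to a coherent risk measure. If $X\sim Y$, rounding both to the same grid preserves this relation, so $\rho(X)=\rho(Y)$. The function $m_\rho$ is unchanged. □

We use this extension without further comment. A variable on $\Omega'$ can be given any prescribed conditional distribution given $\omega$. If its conditional density is $k(\omega,x)$, its densities under the scenarios form the vector $E[\boldsymbol Dk(\cdot,x)]$.

### 2.1 Dominance under Extended Mixtures

We first identify the distributions under which CVaR has to be evaluated. For $l=1$ the following theorem is classical (see Bäuerle and Müller 2006).

**Theorem 1** *Every admissible risk measure is $\mathscr P_E$-consistent.*

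**Proof.** Let $X\preceq_{\mathscr P_E}Y$. Rounding $X$ down and $Y$ up to a fine grid preserves this relation and changes the risks arbitrarily little. After a common increasing affine transformation, we may thus assume that both take values in $\{0,\dots,n\}$. The distributions of any variable $Z$ with such values are determined by

$$\boldsymbol s_\alpha(Z)\triangleq E\big[\boldsymbol D[Z-\alpha]^+\big],\qquad\alpha=0,\dots,n-1.$$

Consider the convex cone $C=\{E[\boldsymbol DU]:U\ge0\text{ bounded on }\Omega\}$. Its dual cone is $\{\boldsymbol\lambda:\boldsymbol\lambda^T\boldsymbol D\ge0\}$. Each nonzero member of the dual cone has $\boldsymbol e^T\boldsymbol\lambda>0$ and is a positive multiple of an extended mixture. Consequently $\boldsymbol e$ is in the interior of $C$, and $\boldsymbol s_\alpha(Y)-\boldsymbol s_\alpha(X)$ is in the closure of $C$. For fixed $\eta\in(0,1/2)$ we can therefore write

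$$(1-2\eta)\big(\boldsymbol s_\alpha(Y)-\boldsymbol s_\alpha(X)\big)+\eta(n-\alpha)\boldsymbol e=E[\boldsymbol DU_\alpha]\tag{6}$$

with bounded $U_\alpha\ge0$.

For $t\in[0,1]$, define $X_t$ by a lottery independent of $\omega$. It equals $Y$, $X$, $n$ and $0$ with probabilities $(1-2\eta)t$, $(1-2\eta)(1-t)$, $\eta t$ and $\eta(1-t)$, respectively. With the remaining probability $\eta$, it is uniform on $\{0,\dots,n\}$. Then $\boldsymbol s_\alpha(X_t)$ is affine in $t$ with slope (6). Given $\omega$, each value has probability at least $\eta/(n+1)$.

Choose $\varepsilon$, the reciprocal of an integer, with $2\varepsilon\max_\alpha\|U_\alpha\|\le\eta/(n+1)$. For $t\ge\varepsilon$ there are disjoint events

$$A_\alpha^+\subseteq\{X_t=\alpha+1\}\quad(0\le\alpha<n),\qquad A_\alpha^-\subseteq\{X_t=\alpha-1\}\quad(1\le\alpha<n),$$

where $A_\alpha^\pm$ has conditional probability $\varepsilon U_\alpha$. Obtain $X'$ from $X_t$ by exchanging the values on $A_\alpha^+$ and $A_\alpha^-$ for every $\alpha\ge1$. Then $X'\sim X_t$, so

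$$X''\triangleq\tfrac12(X_t+X')-1_{A_0^+}$$

satisfies $\rho(X'')\le\rho(X_t)$. The variable $X''$ equals $\alpha$ on $A^\pm_\alpha$ and equals $X_t$ elsewhere. The change made on $A_\alpha^\pm$ lowers $\boldsymbol s_\alpha$ by $\varepsilon E[\boldsymbol DU_\alpha]$ and leaves the other $\boldsymbol s_{\alpha'}$ unchanged. Thus $X''\sim X_{t-\varepsilon}$.

Iterating gives $\rho(X_0)\le\rho(X_1)$. Since $X_0=X$ and $X_1=Y$ outside events of probability $2\eta$, we get $\rho(X)\le\rho(Y)+2n\,m_\rho(2\eta)$. Let $\eta\downarrow0$. □

This gives an exact formula in terms of penalized worst-case CVaR. Its one-scenario form is due to Mao and Wang (2020).

**Corollary 1** *If $\rho$ is admissible, then for every bounded $X$,*

$$\rho(X)=\min_{Y:\,\rho(Y)\le0}\ \sup_{Q\in\mathscr P_E,\ \beta\in[0,1)}\big\{\mathrm{CVaR}^Q_\beta(X)-\mathrm{CVaR}^Q_\beta(Y)\big\}.$$

**Proof.** If the supremum equals $c$, then $X-c\preceq_{\mathscr P_E}Y$, so $\rho(X)\le c$. The choice $Y=X-\rho(X)$ gives equality. □

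The outer minimum hides the convexity of $\rho$. We next look for a representation of the form (4), in which convexity is explicit.

### 2.2 Approximate Representation

Throughout, let

$$\kappa_l\triangleq\big(\sqrt{l+1}+\sqrt2\big)^2 .$$

#### 2.2.1 Subadditivity with Separate Couplings

Suppose that $E_{P^i}[\sum_jY_j\mid W]=W$ for every $i$. Then it is natural to expect $\rho(W)\le\sum_j\rho(Y_j)$. The next lemma shows that this holds even when each $Y_j$ is coupled with a different variable distributed as $W$.

**Lemma 2** *Let $\rho$ be admissible. Let $W,W_1,\dots,W_N,Y_1,\dots,Y_N$ be nonnegative simple variables such that $W_j\sim W$ for all $j$ and*

$$\sum_{j=1}^NE\big[\boldsymbol DY_j1_{\{W_j=\alpha\}}\big]=E\big[\boldsymbol DW1_{\{W=\alpha\}}\big]\quad\text{for every }\alpha.\tag{7}$$

*Then $\rho(W)\le\sum_j\rho(Y_j)$.*

**Proof.** By taking a copy of the whole tuple, we may assume that the variables are defined on $\Omega$. The idea is to add $\delta Y_1,\dots,\delta Y_N$ one at a time to a smoothed version of $W$, changing the coupling before each addition.

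Fix $\eta\in(0,1)$ and a smooth probability density $\varphi$ supported in $[0,\eta]$. Put $L=\|W\|+2$ and $I=[0,L]$. Let $\xi$ have density $\varphi$, let $\zeta$ be uniform on $I$, and let $S$ be an event of probability $1-\eta$. Take these independent of each other and of $\omega$. Define

$$B=(W+\xi)1_S+\zeta1_{S^c}.$$

For small $\delta>0$, put

$$\Delta_j(\omega,x)=\varphi(x-W_j-\delta Y_j)-\varphi(x-W_j),\qquad \Delta(\omega,x)=\varphi(x-W-\delta W)-\varphi(x-W).$$

These functions of $x$ are supported in $I$, have integral zero and are $O(\delta)$. Here and below, the implied constants do not depend on $\delta$, $\omega$ or $x$. Hence

$$b_j(\omega,x)\triangleq\frac\eta L+(1-\eta)\sum_{i\le j}\Delta_i(\omega,x),\qquad x\in I,\quad j=0,\dots,N,$$

is positive for small $\delta$ and has integral $\eta$. Let $Z_j$ have conditional density $(1-\eta)\varphi(x-W)+b_j$ on $I$. Then $Z_0\sim B$.

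For $j\ge1$, let $Z'$ equal $W_j+\xi$ on $S$ and have conditional density $b_{j-1}/\eta$ on $S^c$. Since $W_j\sim W$, we have $Z'\sim Z_{j-1}$. The variable $Z'+\delta Y_j1_S$ has conditional density $(1-\eta)\varphi(x-W_j)+b_j$, so $Z'+\delta Y_j1_S\sim Z_j$. Subadditivity and monotonicity give $\rho(Z_j)\le\rho(Z_{j-1})+\delta\rho(Y_j)$. Therefore

$$\rho(Z_N)\le\rho(B)+\delta\sum_j\rho(Y_j).\tag{8}$$

We now compare $Z_N$ with $B_\delta\triangleq B+\delta W1_S$, whose conditional density on $I$ is

$$k(\omega,x)=(1-\eta)\big(\varphi(x-W)+\Delta\big)+\eta/L\ \ge\ \eta/L.$$

By Taylor's formula, $\Delta_j=-\delta Y_j\varphi'(x-W_j)+O(\delta^2)$ and $\Delta=-\delta W\varphi'(x-W)+O(\delta^2)$. Condition (7) cancels the first-order terms in

$$\boldsymbol r(x)\triangleq(1-\eta)E\Big[\boldsymbol D\Big(\sum_j\Delta_j-\Delta\Big)\Big].$$

Thus $\boldsymbol r(x)=O(\delta^2)$, and $\int_I\boldsymbol r=0$. For small $\delta$, the function $\tilde k=k+\boldsymbol D^T\Gamma^{-1}\boldsymbol r(x)$ is a conditional probability density on $I$. Since $E[\boldsymbol D\tilde k]=E[\boldsymbol Dk]+\boldsymbol r$, it produces the same distributions as $Z_N$.

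The conditional distribution functions of $k$ and $\tilde k$ differ by $O(\delta^2)$, and the former has slope at least $\eta/L$ on $I$. Their quantile functions therefore differ uniformly by $O(\delta^2)$. Evaluating both at one uniform variable shows that

$$\rho(B_\delta)=\rho(Z_N)+O(\delta^2).\tag{9}$$

Finally, $(1+\delta)B=B_\delta+\delta(\xi1_S+\zeta1_{S^c})$, so

$$(1+\delta)\rho(B)\le\rho(B_\delta)+\delta\big(\eta+Lm_\rho(\eta)\big).$$

Combine this with (8) and (9), divide by $\delta$, and let $\delta\downarrow0$. We obtain $\rho(B)\le\sum_j\rho(Y_j)+\eta+Lm_\rho(\eta)$. Since $W\le B+L1_{S^c}$, letting $\eta\downarrow0$ completes the proof. □

#### 2.2.2 Construction of the Couplings

The factor $l$ comes from the following fact of linear algebra.

**Lemma 3** *Let $\boldsymbol d_1,\dots,\boldsymbol d_N\in\mathcal R^l$, and let $r_j>0$ and $b_j>0$ with $\sum_jb_j=l$. There are numbers $s_j\in[0,r_j]$, with $s_j=r_j$ for at least one $j$, and $\theta_{ij}\in[-1,1]$, such that*

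$$s_j\boldsymbol d_j=\sum_i\theta_{ij}b_is_i\boldsymbol d_i\quad\text{for all }j.\tag{10}$$

**Proof.** Put $M_\varepsilon(\boldsymbol s)=\varepsilon I_l+\sum_ib_is_i^2\boldsymbol d_i\boldsymbol d_i^T$. For $\varepsilon>0$, maximize $\sum_js_j$ over the nonempty compact set

$$0\le s_j\le r_j,\qquad s_j^2\,\boldsymbol d_j^TM_\varepsilon(\boldsymbol s)^{-1}\boldsymbol d_j\le1\qquad(j=1,\dots,N).$$

At a maximizer,

$$\sum_jb_js_j^2\,\boldsymbol d_j^TM_\varepsilon^{-1}\boldsymbol d_j=\operatorname{tr}\big(I_l-\varepsilon M_\varepsilon^{-1}\big)<l=\sum_jb_j .$$

So the quadratic constraint is strict for some $j$. Increasing $s_j$ only relaxes the other quadratic constraints, and hence $s_j=r_j$.

The quadratic constraints say that $s_j^2\boldsymbol d_j\boldsymbol d_j^T\le M_\varepsilon(\boldsymbol s)$ in the semidefinite order. Let $\varepsilon\downarrow0$ along a sequence on which the maximizers converge. In the limit, some $s_j$ equals $r_j$, and the vectors $\boldsymbol v_j=s_j\boldsymbol d_j$ satisfy $\boldsymbol v_j\boldsymbol v_j^T\le M\triangleq M_0(\boldsymbol s)$. Hence $\boldsymbol v_j$ is in the range of $M$ and $\boldsymbol v_j^TM^\dagger\boldsymbol v_j\le1$, where $M^\dagger$ is the pseudoinverse.

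Put $\theta_{ij}=\boldsymbol v_i^TM^\dagger\boldsymbol v_j$. The Cauchy–Schwarz inequality gives $|\theta_{ij}|\le1$, and $\sum_i\theta_{ij}b_i\boldsymbol v_i=MM^\dagger\boldsymbol v_j=\boldsymbol v_j$. □

We can now construct a substitute for the comonotone sum.

**Proposition 1** *For any nonnegative simple losses $Y_1,\dots,Y_N$ on $\Omega$, there is a nonnegative simple loss $G$ on $\Omega$ such that*

$$\sum_j\mathrm{CVaR}^Q_\beta(Y_j)\le\mathrm{CVaR}^Q_\beta(G)\quad\text{for all }Q\in\mathscr P_E,\ \beta\in[0,1),\tag{11}$$

$$\rho(G)\le\kappa_l\sum_j\rho(Y_j)\quad\text{for every admissible }\rho.\tag{12}$$

**Proof.** Partition $\Omega$, up to a null set, into finitely many cells of positive probability on which all $Y_j$ are constant. Put $\bar Y=\sum_jY_j$. Fix $\tau>0$, to be chosen at the end.

*Step 1: a finite procedure.* We maintain a residual weight $r_j(A)\in[0,1]$ for each index $j$ and cell $A$. Initially it is one if $Y_j(A)>0$ and zero otherwise. At any time, let

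$$y_j=\max\{Y_j(A):r_j(A)>0\},\qquad\alpha=\sum_jy_j,$$

where an empty maximum is zero. While $\alpha>0$, perform one of two operations.

(a) If some cell $A$ has a positive residual weight and $\bar Y(A)>\tau\alpha$, *discard* it: set $r_j(A)=0$ for all $j$.

(b) Otherwise, make a *transfer*. For each $j$ with $y_j>0$, choose a cell $A_j$ with $r_j(A_j)>0$ and $Y_j(A_j)=y_j$. Apply Lemma 3 to these indices, with

$$\boldsymbol d_j=E[\boldsymbol D1_{A_j}],\qquad r_j=r_j(A_j),\qquad b_j=l\,y_j/\alpha .$$

If this is the $k$-th transfer, record $\alpha_k=\alpha$ and the functions

$$U_{jk}=s_j1_{A_j},\qquad V_k=\sum_ib_iU_{ik},\qquad V_{jk}=U_{jk}+\sum_i(1-\theta_{ij})b_iU_{ik}.$$

The sums run over the indices with $y_i>0$. For $y_j=0$, put $U_{jk}=0$ and $V_{jk}=V_k$. Then subtract $s_j$ from $r_j(A_j)$.

Each operation makes at least one more residual weight zero, so the procedure stops. The value of $\alpha$ never increases. By (10) and the definitions,

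$$E[\boldsymbol DV_{jk}]=E[\boldsymbol DV_k],\qquad U_{jk}\le V_{jk}\le U_{jk}+2V_k,\qquad\alpha_kV_k=l\sum_jY_jU_{jk}.\tag{13}$$

Clearly $\sum_kU_{jk}\le1$. Wherever $U_{jk}>0$ we have $0<\bar Y\le\tau\alpha_k$, since operation (a) was not available. Thus, on $\{\bar Y>0\}$,

$$\sum_kV_k\le\frac{l\tau}{\bar Y}\sum_jY_j\sum_kU_{jk}\le l\tau .$$

Elsewhere all $V_k$ vanish. With $\gamma=1/(1+2l\tau)$, it follows that $\gamma\sum_kV_k\le1$ and $\gamma\sum_kV_{jk}\le1$.

*Step 2: the risk bound.* On $\Omega'$, choose disjoint events $S_k$ with conditional probabilities $\gamma V_k$. For each $j$, choose disjoint events $S_{jk}$ with conditional probabilities $\gamma V_{jk}$, and subevents $T_{jk}\subseteq S_{jk}$ with conditional probabilities $\gamma U_{jk}$. Define

$$W=\sum_k\alpha_k1_{S_k},\qquad W_j=\sum_k\alpha_k1_{S_{jk}},\qquad Y_j'=l\,Y_j\sum_k1_{T_{jk}} .$$

By (13), $W_j\sim W$ and

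$$\sum_jE[\boldsymbol DY_j'1_{S_{jk}}]=\gamma l\,E\Big[\boldsymbol D\sum_jY_jU_{jk}\Big]=\gamma\alpha_kE[\boldsymbol DV_k]=E[\boldsymbol DW1_{S_k}].$$

Summing over the transfers with a common value of $\alpha_k$ gives (7) for the variables $Y_j'$. At the value zero, both sides of (7) vanish. Since $Y_j'\le lY_j$, Lemma 2 yields $\rho(W)\le l\sum_j\rho(Y_j)$. Hence $G_0\triangleq W+\bar Y/\tau$ satisfies

$$\rho(G_0)\le(l+1/\tau)\sum_j\rho(Y_j).\tag{14}$$

*Step 3: the CVaR bound.* Fix $Q$ and $\beta$. Let $a$ be the least nonnegative number with $Q(G_0>a)\le1-\beta$. Consider the first time in the procedure at which $\alpha\le a$, and let $y_j$ be the values at that time.

If $Y_j(A)>y_j$, the weight $r_j(A)$ has already fallen from one to zero, through operations performed while $\alpha>a$. Either $A$ was discarded, in which case $\bar Y(A)>\tau a$, or $\sum_{k:\alpha_k>a}U_{jk}=1$ on $A$. By (13),

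$$\sum_j[Y_j-y_j]^+\le\bar Y1_{\{\bar Y>\tau a\}}+\frac1l\sum_{k:\alpha_k>a}\alpha_kV_k .$$

The last term is the conditional expectation of $W1_{\{W>a\}}/(\gamma l)$ given $\omega$. Put $c=1/(\gamma l)=1/l+2\tau$. Since $c\ge\tau$, and since $G_0$ dominates both $W$ and $\bar Y/\tau$,

$$\bar Y1_{\{\bar Y>\tau a\}}+cW1_{\{W>a\}}\le c\,G_01_{\{G_0>a\}} .$$

Use the threshold $y_j$ for $Y_j$ in (1), and then apply (3). This gives

$$\sum_j\mathrm{CVaR}^Q_\beta(Y_j)\le a+\frac c{1-\beta}E_Q\big[G_01_{\{G_0>a\}}\big]\le(1+c)\,\mathrm{CVaR}^Q_\beta(G_0).$$

Let $G$ be a copy on $\Omega$ of $(1+c)G_0$. Then (11) holds. By (14), so does (12) with the constant $(1+1/l+2\tau)(l+1/\tau)$. For $\tau=l^{-1}\sqrt{(l+1)/2}$, this constant equals $l+3+2\sqrt{2(l+1)}=\kappa_l$. □

#### 2.2.3 The Representation Theorem

**Theorem 2** *Let $\rho$ be admissible. There is a worst-case average $R$ of CVaR over $\mathscr P_E$ such that*

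$$R(X)\le\rho(X)\le\kappa_lR(X)\quad\text{for all bounded }X\ge0.\tag{15}$$

*More generally, $R$ can be taken over any nonempty compact set $\mathscr Q\subseteq\mathscr P_E$ for which $\rho$ is $\mathscr Q$-consistent.*

**Proof.** By Theorem 1, it suffices to prove the second assertion. Write $h_Y(Q,\beta)=\mathrm{CVaR}^Q_\beta(Y)$. Let $\mathcal M$ consist of all nonnegative measures $\mu$ on $\mathscr Q\times[0,1)$ such that $\int h_Y\,d\mu\le\rho(Y)$ for every $Y\ge0$. Taking $Y=1$ shows that each has mass at most one. The first inequality in (15) is immediate.

Fix $X\ge0$ and $\eta\in(0,1)$, and let $\Theta=\mathscr Q\times[0,1-\eta]$. For a continuous function $g$ on $\Theta$, define

$$p(g)=\inf\Big\{\sum_{j=1}^N\rho(Y_j):\ N\ge1,\ Y_j\ge0,\ g\le\sum_{j=1}^Nh_{Y_j}\text{ on }\Theta\Big\}.$$

This functional is sublinear. It satisfies $0\le p(g)\le\max_\Theta[g]^+$ and $p(h_Y)\le\rho(Y)$ for $Y\ge0$.

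Suppose that $h_X\le\sum_jh_{Y_j}$ on $\Theta$. Take $A$ as in (5). By (2), $h_{1_A}=1$ when $\beta\ge1-\eta$. After adjoining the loss $\|X\|1_A$ to the $Y_j$, the inequality therefore holds on all of $\mathscr Q\times[0,1)$. Round these losses up to simple ones, with arbitrarily small error, and apply Proposition 1. The resulting $G$ satisfies $X\preceq_{\mathscr Q}G$, so $\rho(X)\le\rho(G)$. It follows that

$$\rho(X)\le\kappa_l\big(p(h_X)+\|X\|\,m_\rho(\eta)\big).\tag{16}$$

By the Hahn–Banach theorem, there is a linear functional below $p$ that agrees with $p$ at $h_X$. It is positive, because $p(g)=0$ for $g\le0$. By the Riesz representation theorem, it is integration against a measure $\mu$ on the compact set $\Theta$. This measure belongs to $\mathcal M$, so $p(h_X)\le R(X)$. Let $\eta\downarrow0$ in (16). □

If probability weights are required, so that $R$ is itself a coherent risk measure, at most a factor of two is lost.

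**Corollary 2** *In the setting of Theorem 2, there is a functional $R'$ of the form (4) over $\mathscr Q$, with only probability measures in $\mathcal M$, such that $\frac12R'(X)\le\rho(X)\le\kappa_lR'(X)$ for all bounded $X\ge0$.*

**Proof.** For any bounded $Y$, the constant $c=\min_{Q\in\mathscr Q}E_Q[Y]$ satisfies $c\preceq_{\mathscr Q}Y$. Hence

$$\inf_Y\ \max_{Q\in\operatorname{conv}\mathscr Q}\{\rho(Y)-E_Q[Y]\}\ge0 .$$

The expression in braces is convex in $Y$, and it is affine and continuous in $Q$ on a compact convex set. The minimax theorem of Fan (1953) therefore gives $Q_0\in\operatorname{conv}\mathscr Q$ with $E_{Q_0}\le\rho$. Write $E_{Q_0}[Y]=\int h_Y\,d\nu$, where $\nu$ is a probability measure on $\mathscr Q\times\{0\}$. Replace each $\mu\in\mathcal M$, of mass $|\mu|$, by $\mu+(1-|\mu|)\nu$. The resulting functional satisfies $R\le R'\le R+E_{Q_0}\le2\rho$ on nonnegative losses. □

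### 2.3 Optimality of the Order

**Theorem 3** *Let $\Omega=\mathcal R$, and let $P^i$ be the normal distribution with mean $i-1$ and variance one, $i=1,\dots,l$. For every $0<\kappa<\lceil l/2\rceil$ there is an admissible $\rho$ with the following property. For every worst-case average $R$ of CVaR over $\mathscr P_E$, there are bounded losses $X,Y\ge0$ with*

$$R(X)\le R(Y)\qquad\text{and}\qquad\rho(X)>\kappa\,\rho(Y).\tag{17}$$

*In particular, no such $R$ satisfies $c_1R\le\rho\le c_2R$ on nonnegative losses with positive constants such that $c_2/c_1\le\kappa$.*

**Proof.** Put $n=\lceil l/2\rceil$ and $\boldsymbol v(y)=(1,e^y,\dots,e^{(n-1)y})^T$. For $t>0$, define

$$H(A)=\int_A\boldsymbol v\boldsymbol v^T\,dP^1,\qquad\psi(A)=\log\det\big(I_n+tH(A)\big).$$

The entry of $H(A)$ with indices $i,j\in\{0,\dots,n-1\}$ is $e^{(i+j)^2/2}P^{i+j+1}(A)$. Since $2n-1\le l$, the matrix $H(A)$ is a linear function of the scenario probabilities of $A$. Also, $H(\mathcal R)$ is positive definite.

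For positive definite $S$ and positive semidefinite $T$,

$$\log\det(S+T)-\log\det S=\int_0^1\operatorname{tr}\big((S+uT)^{-1}T\big)\,du$$

is nonnegative and decreases as $S$ increases. Hence $\psi$ is increasing and submodular, with $\psi(\emptyset)=0$. Define

$$\rho(X)=\frac1{\psi(\mathcal R)}\int_0^\infty\psi(\{X>x\})\,dx\qquad(X\ge0),$$

and extend $\rho$ by translation. A Choquet integral with respect to a normalized increasing submodular set function is coherent (Föllmer and Schied 2016, Section 4.7). This one is also scenario-based and continuous, so it is admissible.

Choose $N\ge l$ with $n(N-l+1)/N>\kappa$, and fix distinct points $y_1,\dots,y_N$. The density of any $Q\in\mathscr P_E$ with respect to $P^1$ is a nonzero, nonnegative polynomial in $e^y$ of degree at most $l-1$. It is therefore positive at no fewer than $N-l+1$ of these points. Put $B_j=[y_j,y_j+\eta]$. By compactness of $\mathscr P_E$, there is $c>0$ such that, for all small $\eta$, every $Q\in\mathscr P_E$ has $Q(B_j)\ge c\eta$ for at least $N-l+1$ indices $j$.

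By (5), choose $A$ with $Q(A)=c\eta$ for all $Q\in\mathscr P_E$. Formula (2) gives

$$(N-l+1)\,\mathrm{CVaR}^Q_\beta(1_A)\le\sum_{j=1}^N\mathrm{CVaR}^Q_\beta(1_{B_j})\quad\text{for all }Q,\beta .$$

Thus every $R$ of the form (4) satisfies $(N-l+1)R(1_A)\le N\max_jR(1_{B_j})$. For a maximizing index $j$, the losses

$$X=\frac{N-l+1}N\,1_A,\qquad Y=1_{B_j}$$

have $R(X)\le R(Y)$.

Now take $t=\eta^{-3}$. Since $H(A)=c\eta H(\mathcal R)$,

$$\psi(A)=2n\log(1/\eta)+O(1).$$

For $y\in B_j$ we have $\boldsymbol v(y)\boldsymbol v(y)^T\le2\boldsymbol v(y_j)\boldsymbol v(y_j)^T+O(\eta^2)I_n$. Hence $tH(B_j)$ is bounded by a rank-one matrix of norm $O(\eta^{-2})$ plus $O(1)I_n$, and

$$0<\psi(B_j)\le2\log(1/\eta)+O(1).$$

For sufficiently small $\eta$, it follows that $\rho(X)>\kappa\rho(Y)$, whichever index $j$ is used. This choice of $\eta$, and hence of $\rho$, does not depend on $R$, which proves (17).

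Finally, $c_1R\le\rho\le c_2R$ and $R(X)\le R(Y)$ would give $\rho(X)\le(c_2/c_1)\rho(Y)$. □

**Remark 1** *Let $\kappa^*(l)$ be the infimum of the factors for which (15) can be achieved for all families of $l$ atomless scenarios and all admissible risk measures. Theorems 2 and 3 give*

$$\lceil l/2\rceil\le\kappa^*(l)\le l+3+2\sqrt{2(l+1)} .$$

*The lower bound uses only comonotone additive risk measures. Three normal scenarios already force a factor of at least two.*

## 3 Robust Portfolio Management Using Worst-Case Averages of CVaR

Let $f(\boldsymbol x,\cdot)$ be the loss of a portfolio $\boldsymbol x\in\mathcal X$. In this section we assume that it is bounded and nonnegative for each $\boldsymbol x$. An example is the shortfall $[w-\boldsymbol x^T\boldsymbol y]^+$ of bounded returns $\boldsymbol y$ below a target $w$.

### 3.1 Problem Formulations

#### 3.1.1 General Scenario-Based Criteria

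An investor with an admissible criterion $\rho$ wishes to minimize $\rho(f(\boldsymbol x,\cdot))$. Theorem 2 supplies the substitute problem

$$\begin{aligned}\min_{\boldsymbol x\in\mathcal X,\ \theta\in\mathcal R}\quad&\theta\\ \text{s.t.}\quad&\int\mathrm{CVaR}^Q_\beta\big(f(\boldsymbol x,\cdot)\big)\,\mu(dQ,d\beta)\le\theta,\qquad\mu\in\mathcal M .\end{aligned}\tag{18}$$

This is a convex program when $\mathcal X$ is convex and $f$ is convex in $\boldsymbol x$. The worst-case CVaR problem of Zhu and Fukushima (2009) is the case in which $\mathcal M$ consists of the point masses at the ordinary mixtures and one fixed level $\beta$.

**Corollary 3** *For every admissible $\rho$ there is a set $\mathcal M$, independent of $\mathcal X$ and $f$, such that any solution $\boldsymbol x^*$ of (18) satisfies*

$$\rho\big(f(\boldsymbol x^*,\cdot)\big)\le\kappa_l\inf_{\boldsymbol x\in\mathcal X}\rho\big(f(\boldsymbol x,\cdot)\big).$$

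*For the scenarios of Theorem 3, this statement is false with any factor below $\lceil l/2\rceil$.*

**Proof.** By (15), $\rho(f(\boldsymbol x^*,\cdot))\le\kappa_lR(f(\boldsymbol x^*,\cdot))\le\kappa_lR(f(\boldsymbol x,\cdot))\le\kappa_l\rho(f(\boldsymbol x,\cdot))$ for every $\boldsymbol x\in\mathcal X$. For the second assertion, let the available positions be the two losses in (17). □

#### 3.1.2 Decentralized Management

Suppose that each scenario is the view of one manager. Say that $\rho$ *respects unanimity* if $\rho(X)\le\rho(Y)$ whenever every manager assigns $X$ a CVaR no larger than that of $Y$, at every confidence level. This is $\mathscr Q$-consistency for $\mathscr Q=\{P^1,\dots,P^l\}$, so Theorem 2 gives the following.

**Corollary 4** *If $\rho$ is admissible and respects unanimity, then (15) holds with*

$$R(X)=\sup_{(\mu_1,\dots,\mu_l)\in\mathcal M}\ \sum_{i=1}^l\int\mathrm{CVaR}^{P^i}_\beta(X)\,\mu_i(d\beta),$$

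*where $\mathcal M$ is a set of tuples of nonnegative measures on $[0,1)$ with total mass at most one.*

Thus the form found by Wang and Ziegel (2021) for mutually singular scenarios remains valid, within the factor $\kappa_l$ on nonnegative losses, for every such criterion and arbitrary overlap. To evaluate $R$, the central office needs only each manager's own CVaR curve.

### 3.2 Examples

#### 3.2.1 Negative Coefficients Are Needed

Let $\Omega=[0,1]$ and $A=[0,1/2]$. Let $P^1$ have density $3/2$ on $A$ and $1/2$ on $A^c$, and let $P^2$ have these values reversed. The extended mixture $Q=\frac32P^1-\frac12P^2$ is uniform on $A$, and $\rho=E_Q$ is admissible.

We have $\rho(1_{A^c})=0$, whereas every CVaR of $1_{A^c}$ under an ordinary mixture is at least $1/4$. A worst-case average over ordinary mixtures that lies below $\rho$ must therefore vanish identically. Without unanimity, ordinary mixtures give no finite factor.

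#### 3.2.2 Continuity Cannot Be Omitted

Let $\Omega=[-2,1)$, $A=[-2,-1)$ and $B=[-1,0)$. Define $u=-1$ on $A$, $u=0$ on $B$, and $u(\omega)=\omega$ on $[0,1)$. Define $w=0$ on $A\cup B$ and $w(\omega)=1-\omega$ on $[0,1)$. Choose three positive probability densities that span the same space as $1,u,w$.

If $a+bu+cw\ge0$ almost everywhere, letting $\omega\uparrow1$ gives $a+b\ge0$, and so $a-b\le2a$. Hence $Q(A)\le2Q(B)$ for all $Q\in\mathscr P_E$.

Let $\rho(X)$ be the essential supremum of $X$ outside $B$. It is coherent. It is also scenario-based, since a set $S$ lies in $B$ up to a null set exactly when $\int_Su=\int_Sw=0$. If $R\le\rho$ on nonnegative losses, then (2) gives $R(1_A)\le2R(1_B)=0$, although $\rho(1_A)=1$. So no finite factor is valid without condition (iii).

#### 3.2.3 Unanimity Does Not Give an Absolute Constant

Divide $[0,1)$ into $N=2l$ equal cells $B_1,\dots,B_N$, and let $z(\omega)$ be the index of the cell containing $\omega$. The probability densities that are polynomials in $z$ of degree at most $l-1$ form a polytope. Take its vertices as scenarios. They span a space of dimension $l$. There are at most $4^l$ of them, since a vertex is determined by the cells on which it vanishes.

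Here every extended mixture is an ordinary mixture. By Theorem 1, every admissible risk measure therefore respects unanimity.

Repeat the proof of Theorem 3 with $\boldsymbol v=(1,z,\dots,z^{n-1})^T$, with Lebesgue measure in the definition of $H$, and with these fixed cells. For some $c>0$, every $Q$ gives mass at least $c$ to at least $l+1$ cells. Choose $A$ with $Q(A)=c$ for all $Q$. As $t\to\infty$,

$$\psi(A)=n\log t+O(1),\qquad\psi(B_j)=\log t+O(1).$$

No factor below $n(l+1)/(2l)$ is possible, and this number exceeds $l/4$. So even under unanimity, the bound has the correct order in the dimension of the span.

## 4 Conclusions and Future Directions

For $l$ atomless scenarios, CVaRs under extended mixtures determine every continuous scenario-based coherent risk measure. On bounded nonnegative losses, their worst-case averages reproduce the risk measure within a factor $l+O(\sqrt l)$, and a factor $\lceil l/2\rceil$ can be unavoidable. CVaR therefore remains a universal building block under distribution uncertainty, at a cost that is linear in the number of scenarios in the worst case.

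Several questions remain. We have determined the order of $\kappa^*(l)$ but not its leading constant, for which our bounds are $1/2$ and $1$. Under unanimity, the example of Section 3.2.3 is linear in the dimension of the span but gives only a logarithmic lower bound in the number of scenarios, so Corollary 4 may admit an improvement. Finally, the set $\mathcal M$ in (18) is generally infinite. It would be useful to know how many of its constraints a given portfolio problem needs, and how to generate them from evaluations of $\rho$.

## References

[1] Artzner, P., F. Delbaen, J. M. Eber, D. Heath. 1999. Coherent measures of risk. *Mathematical Finance* **9** 203-228.

[2] Bäuerle, N., A. Müller. 2006. Stochastic orders and risk measures: Consistency and bounds. *Insurance: Mathematics and Economics* **38** 132-148.

[3] Brudnyi, Yu. A., N. Ya. Krugljak. 1991. *Interpolation Functors and Interpolation Spaces*, Volume I. North-Holland, Amsterdam.

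[4] Cohen, M. B., Y. T. Lee, C. Musco, C. Musco, R. Peng, A. Sidford. 2015. Uniform sampling for matrix approximation. *Proceedings of the Conference on Innovations in Theoretical Computer Science* 181-190.

[5] Dvoretzky, A., A. Wald, J. Wolfowitz. 1951. Relations among certain ranges of vector measures. *Pacific Journal of Mathematics* **1** 59-74.

[6] Fadina, T., Y. Liu, R. Wang. 2024. A framework for measures of risk under uncertainty. *Finance and Stochastics* **28** 363-390.

[7] Fan, K. 1953. Minimax theorems. *Proceedings of the National Academy of Sciences* **39** 42-47.

[8] Föllmer, H., A. Schied. 2016. *Stochastic Finance: An Introduction in Discrete Time*, Fourth Edition. De Gruyter, Berlin.

[9] Forster, J. 2002. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences* **65** 612-625.

[10] Jouini, E., W. Schachermayer, N. Touzi. 2006. Law invariant risk measures have the Fatou property. *Advances in Mathematical Economics* **9** 49-71.

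[11] Kusuoka, S. 2001. On law invariant coherent risk measures. *Advances in Mathematical Economics* **3** 83-95.

[12] Lewis, D. R. 1978. Finite dimensional subspaces of $L_p$. *Studia Mathematica* **63** 207-212.

[13] Mao, T., R. Wang. 2020. Risk aversion in regulatory capital principles. *SIAM Journal on Financial Mathematics* **11** 169-200.

[14] Righi, M. B. 2018. A theory for combinations of risk measures. arXiv:1807.01977.

[15] Rockafellar, R. T., S. Uryasev. 2000. Optimization of conditional Value-at-Risk. *Journal of Risk* **2** 21-41.

[16] Rockafellar, R. T., S. Uryasev. 2002. Conditional Value-at-Risk for general loss distributions. *Journal of Banking and Finance* **26** 1443-1471.

[17] Shaked, M., J. G. Shanthikumar. 2007. *Stochastic Orders*. Springer, New York.

[18] Shen, J., Y. Shen, B. Wang, R. Wang. 2019. Distributional compatibility for change of measures. *Finance and Stochastics* **23** 761-794.

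[19] Shen, Y., Z. Van Oosten, R. Wang. 2024. Partial law invariance and risk measures. arXiv:2401.17265.

[20] Wang, R., J. F. Ziegel. 2021. Scenario-based risk evaluation. *Finance and Stochastics* **25** 725-756. arXiv:1808.07339.

[21] Zhu, S.-S., M. Fukushima. 2009. Worst-case conditional Value-at-Risk with application to robust portfolio management. *Operations Research* **57** 1155-1168. Preprint dated July 5, 2005.
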